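# Nearly equal step sizes turn neutral stability into asymptotic stability under multiplicative weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a *neutrally stable state* of a finite game with any number of populations can be made asymptotically stable under multiplicative weights, by the choice of step sizes alone, if and only if it is an isolated fixed point. Each population uses one positive, state-dependent step size, and the ratios between these step sizes can be kept arbitrarily close to one. No genericity assumption is needed. The reason is a fact about every finite game: in logarithmic coordinates, the orbits generated by the replicator fields of the individual populations are open dense subsets of affine subspaces. This fact also determines exactly which states Hedge can be led to in a harmonic game, and it gives convergence to a Nash equilibrium from every interior state in every harmonic game and every zero-sum polymatrix game. For projected gradient ascent, the stabilization theorem is false already in rock-paper-scissors.

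## 1 Introduction

This paper starts from two remarks in the study of evolutionary stability under multiplicative weights by Avramopoulos (2016). In Section 3.3 he pictures an engineer who knows the desired equilibrium but controls only the parameters of the dynamic. In Section 4.3 he lets each population have its own learning rate. We put these remarks together. A single small step size only sets the speed along a trajectory, whereas one step size for each population also gives some control over its direction.

### 1.1 Neutral stability

A state is *evolutionarily stable* if it does strictly better against every nearby state than that state does against itself. It is *neutrally stable* if it does at least as well. When each population occupies one player position of a finite game, evolutionarily stable states are pure (Selten, 1980). Neutrally stable states can be mixed. They include all equilibria of zero-sum polymatrix games, the centers of harmonic games, and all solutions of the Minty variational inequality. Avramopoulos closes his paper by asking whether its analysis reaches such states.

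For Hedge with a common step size it does not. Hedge moves away from interior equilibria of zero-sum games (Bailey and Piliouras, 2018). Even in continuous time, no mixed equilibrium of a finite game is asymptotically stable (see Vlatakis-Gkaragkounis et al., 2020).

### 1.2 Our questions

Suppose the step sizes must be positive, small, and within, say, one percent of each other. *To which states can the engineer lead the populations, and which neutrally stable states can be made asymptotically stable?*

There is reason to expect obstructions. With two populations the engineer essentially controls one ratio, however many strategies there are. Any quantity conserved by each population's own motion is beyond this control, and the linearization of rock-paper-scissors has such a quantity.

### 1.3 Our results

Our first result identifies all such obstructions. In every finite game, the states connected to a given interior state by motions of one population at a time form an open dense subset of an affine subspace, in logarithmic coordinates (Theorem 1).

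Our main result is that a neutrally stable state is asymptotically stable under some rule with nearly equal step sizes if and only if it is an isolated fixed point (Theorem 2). The state may lie on the boundary, and its Jacobian may be singular. The theorem holds for Hedge and for the discrete-time replicator dynamic.

We then allow equilibria that are not isolated. In every harmonic game we determine the exact set of states reachable under Hedge, and obtain a rule under which every interior trajectory converges to a Nash equilibrium (Theorem 3). In every zero-sum polymatrix game, every interior state can be made to converge to a Nash equilibrium (Theorem 4). For zero-sum bimatrix games whose only equilibrium is interior, reachability has a combinatorial description, and eventually periodic step sizes give geometric convergence (Theorem 5).

These are existence results. The step sizes depend on the game and the state, and we give no bound on the time needed to come near the equilibrium.

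### 1.4 Other related work

The idea that variable positive learning rates can remove cycling is due to Bowling and Veloso (2002). They prove convergence of their "win or learn fast" gradient dynamic for two players with two strategies each. Banerjee and Peng (2004) treat larger games by giving each *strategy* its own rate, which changes the direction of a player's update. Shugart and Altschuler (2025) make gradient descent-ascent converge with schedules that include *negative* steps, and show that schedules fixed in advance need such steps. Our proof simulates negative steps by positive ones.

Another line of work changes the update by adding optimism or extrapolation. It covers zero-sum games (Daskalakis and Panageas, 2019; Orabona, 2026; and, with unequal step sizes, Hadiji and Sachs, 2026) and harmonic games (Legacci et al., 2024; Lazarsfeld et al., 2026). Those methods are far more practical as algorithms. Our subject is what the unmodified update can do.

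Raju and Krishnaprasad (2020) and Zhang et al. (2026) apply geometric control to replicator dynamics. The control is the fitness map in the first paper and the strategy of one player in the second. The multi-learner results of Zhang et al. assume a rank condition on Lie brackets, and Theorem 1 is what frees us from such an assumption. Deriving controllability from recurrence is classical (Lobry, 1974; Bonnard, 1981). So is volume preservation by the multi-population replicator dynamic (Eshel and Akin, 1983), which Mertikopoulos et al. (2018) use to prove recurrence in zero-sum games.

### 1.5 Overview of the rest of the paper

Section 2 fixes notation. Section 3 describes the orbits in a general finite game, and Section 4 proves the main result. Section 5 treats harmonic and zero-sum polymatrix games, Section 6 treats zero-sum bimatrix games, and Section 7 concludes.

## 2 Preliminaries

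### 2.1 Finite games and neutral stability

Population $i\in\{1,\dots,n\}$ has a finite strategy set $S_i$ and a mass $\omega_i>0$. A *state* $X=(X_1,\dots,X_n)$ consists of a probability vector on each $S_i$, and $\mathbb X$ is the set of states. The payoff $F_i^j(X)$ is the expected payoff of strategy $j\in S_i$ in an $n$-player normal-form game. Thus $F_i$ is a polynomial map that does not depend on $X_i$.

For a state $Y$, put
$$\Gamma_Y(X)=\sum_i\omega_i\,(Y_i-X_i)\cdot F_i(X),\qquad H_Y(X)=\sum_i\omega_i\sum_{j:\,Y_i^j>0}Y_i^j\ln\frac{Y_i^j}{X_i^j}.$$
We omit the subscript when $Y=X^*$. The relative entropy $H:\mathbb X\to[0,\infty]$ is continuous. By Pinsker's inequality, the sets $B(h)=\{X:H(X)<h\}$ form a neighborhood basis of $X^*$.

**Definition 1.** $X^*$ is *neutrally stable* if $\Gamma\ge0$ on a neighborhood of $X^*$ in $\mathbb X$.

A neutrally stable state is a Nash equilibrium, as one sees by letting $X$ approach $X^*$ along segments.

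### 2.2 Multiplicative weights

For a vector $\alpha$ of step sizes, Hedge and the discrete-time replicator dynamic are, respectively,
$$T_\alpha(X)_i^j=X_i^j\,\frac{\exp\{\alpha_iF_i^j(X)\}}{\sum_{j'}X_i^{j'}\exp\{\alpha_iF_i^{j'}(X)\}},\tag{1}$$
$$T_\alpha(X)_i^j=X_i^j\,\frac{1+\alpha_iF_i^j(X)}{1+\alpha_i\,X_i\cdot F_i(X)}.\tag{2}$$
Both preserve supports. Their *fixed points* do not depend on $\alpha>0$: they are the states at which, within each population, all strategies in use earn the same payoff.

Fix $\epsilon\in(0,1)$ with $\epsilon\max|F_i^j|<1$. It may be taken as small as desired.

**Definition 2.** A vector $\alpha$ is *admissible* if $0<\alpha_i\le\epsilon$ and $\alpha_i\le(1+\epsilon)\alpha_{i'}$ for all $i,i'$. A *plan* is a nonempty finite sequence of admissible vectors. An *admissible rule* assigns an admissible vector $\alpha(X)$ to each state.

A rule need not be continuous. A state is *asymptotically stable* under it if it is Lyapunov stable and attracts a neighborhood under the map $X\mapsto T_{\alpha(X)}(X)$.

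Let $V_i$ be the vector field whose $(i,j)$ components are $X_i^j(F_i^j(X)-X_i\cdot F_i(X))$ and whose other components vanish. Write $V_r=\sum_ir_iV_i$, with flow $\phi_r^t$. For $r=(1,\dots,1)$ we write $\phi^t$. This is the usual replicator flow, and its rest points are the fixed points above. Wherever $H_Y$ is finite,
$$\frac{d}{dt}H_Y(\phi^tX)=-\Gamma_Y(\phi^tX).\tag{3}$$
Let $\Lambda=[1-\epsilon/3,1+\epsilon/3]^n$. A *path* is a finite concatenation of forward trajectories, of positive duration, of fields $V_r$ with $r\in\Lambda$.

**Lemma 1.** *Suppose a path from $X$ to $Y$ lies in a relatively open set $B\subseteq\mathbb X$. Then, under either (1) or (2), some plan leads from $X$ into any prescribed neighborhood of $Y$ with all iterates in $B$.*

*Proof.* In both cases $T_{\tau r}(X)=X+\tau V_r(X)+O(\tau^2)$ uniformly on $\mathbb X$. Replace a piece of duration $t$ by $m$ steps of size $tr/m$. These are admissible for large $m$, and by Gronwall's inequality the iterates approach the path uniformly. ∎

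### 2.3 Logarithmic coordinates

Let $U_i=\mathbb R^{S_i}/\mathbb R\mathbf 1$ and $U=\bigoplus_iU_i$. We identify an interior state with the point $u\in U$ for which $u_i$ is the class of $\ln X_i$. Then $V_i$ becomes the field $f_i:U\to U_i\subseteq U$ given by the class of $F_i(X)$. Since $f_i$ does not depend on $u_i$, its flow is
$$u\mapsto u+tf_i(u).\tag{4}$$
Up to a constant, $H(u)=\sum_i\omega_i\big(\ln\sum_je^{u_i^j}-X_i^*\cdot u_i\big)$, which is strictly convex on $U$.

An *invariant flat* is an affine subspace of $U$ to which every $f_i$ is tangent. Hedge is the map $u\mapsto u+\sum_i\alpha_if_i(u)$. The $f_i$ are bounded and Lipschitz, and we decrease $\epsilon$ so that $\epsilon\sum_i\operatorname{Lip}(f_i)<1$. By the contraction principle, an admissible Hedge step is then a diffeomorphism of $U$ that maps every invariant flat onto itself.

### 2.4 Results from geometric control

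Let $\mathcal G$ be a family of real-analytic vector fields on an open set $N\subseteq\mathbb R^k$. Let $D(v)$ be the span of the values at $v$ of these fields and their iterated Lie brackets. The *orbit* of $v$ consists of the points reached from $v$ by following finitely many of the fields, forward or backward in time. We use three standard facts (Agrachev and Sachkov, 2004, Chapters 5 and 8).

**Proposition 1.**

(a) (Nagano, Sussmann.) *Every orbit is a connected immersed submanifold whose tangent space at $v$ is $D(v)$. The flow $\psi^t$ of any linear combination of fields in $\mathcal G$ preserves orbits, and $d\psi^t(v)D(v)=D(\psi^tv)$.*

(b) (Chow, Rashevskii.) *If $D(v)=\mathbb R^k$ for all $v$, the orbits are the connected components of $N$.*

(c) (Krener.) *If $D(v)=\mathbb R^k$ for all $v$, then for each $v$ there are flows $\psi_1,\dots,\psi_k$ of fields in $\mathcal G$ such that $s\mapsto\psi_k^{s_k}\circ\dots\circ\psi_1^{s_1}(v)$ has rank $k$ at some $s$ with positive entries. The trajectories involved can be kept in any given neighborhood of $v$.*

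From now on, $D(u)$ and the orbit $\mathcal O(u)$ refer to the family $\{f_1,\dots,f_n\}$ on $U$. The family $\{V_r:r\in\Lambda\}$ has the same linear span, and hence the same $D$.

## 3 General finite games

### 3.1 Some lemmas

The first lemma is the key observation. Along the flow (4), the subspace $D$ can be described both by polynomials in $t$ and by real exponentials in $t$, and so it cannot move.

**Lemma 2.** *$D(v)=D(u)$ for every $v\in\mathcal O(u)$.*

*Proof.* It suffices to treat $v=u(t)=u+tf_i(u)$. Let $k=\dim D(u)$, which we may assume positive. Choose fields $g_1,\dots,g_k$ in the Lie algebra whose values at $u$ form a basis of $D(u)$, and put
$$w(t)=g_1(u(t))\wedge\dots\wedge g_k(u(t)),\qquad p(t)=\bigwedge_{a=1}^k\big(I+t\,df_i(u)\big)g_a(u).$$
By (4) and Proposition 1(a), $D(u(t))=(I+t\,df_i(u))D(u)$. Hence the polynomial $p(t)$ never vanishes and spans the line $\bigwedge^kD(u(t))$, and $w(t)$ is a multiple of $p(t)$.

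The partial derivatives of the probabilities with respect to $u$ are polynomials in the probabilities. So every field in the Lie algebra has components that are polynomials in $X$. Along $u(t)$ only $X_i$ changes, and
$$X_i^j(t)=X_i^je^{tF_i^j}/z(t),\qquad z(t)=\sum_jX_i^je^{tF_i^j},$$
where the $F_i^j$ are constant. Therefore, for a large integer $d$,
$$z(t)^d\,w(t)=\sum_\lambda e^{\lambda t}w_\lambda$$
is a finite sum with distinct real $\lambda$ and constant vectors $w_\lambda$. Some $w_\lambda$ is nonzero because $w(0)\ne0$.

For any two coordinates $a,b$ on $\bigwedge^kU$, proportionality gives
$$\sum_\lambda e^{\lambda t}\big(w_\lambda^a\,p^b(t)-w_\lambda^b\,p^a(t)\big)=0\quad\text{for all }t.$$
Distinct exponentials are linearly independent over the polynomials, so each bracket vanishes identically. Thus $p(t)$ is always parallel to one fixed nonzero $w_\lambda$, and $D(u(t))$ is constant. ∎

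We call $P(u)=u+D(u)$ the *flat of $u$*.

**Lemma 3.** *$P=P(u)$ is the smallest invariant flat containing $u$, and $\mathcal O(u)$ is open in $P$. Moreover, $D(u)=D_1\oplus\dots\oplus D_n$, where $D_i\subseteq U_i$ is the span of $f_i(P)$.*

*Proof.* For $v\in\mathcal O(u)$ we have $f_i(v)\in D(v)=D(u)$, so $\mathcal O(u)\subseteq P$ by (4). The orbit is an immersed submanifold of the same dimension as $P$, so it is open in $P$. By analyticity, $f_i(P)\subseteq D(u)$, which means that $P$ is invariant. Any invariant flat containing $u$ contains $\mathcal O(u)$ and hence $P$. Finally, $u+\bigoplus_iD_i$ is an invariant flat inside $P$, so it equals $P$. ∎

Let $k=\dim P$ and $\Sigma=\{v\in P:\dim D(v)<k\}$. This is the set of points of $P$ whose own flat is smaller than $P$. By Lemma 2 it is a union of orbits.

**Lemma 4.** *$\Sigma$ contains no analytic submanifold of dimension $k$ or $k-1$.*

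*Proof.* Assume $k>0$, since otherwise $\Sigma$ is empty. Take a $k\times k$ minor of the fields $g_1,\dots,g_k$ above that is nonzero at $u$. Clearing its positive denominators gives a function
$$q(v)=\sum_\ell c_\ell\,e^{\ell(v)},$$
where $\ell$ ranges over finitely many linear functionals on $U$. It vanishes on $\Sigma$ but not at $u$. Being analytic, it vanishes on no open subset of $P$. This excludes dimension $k$.

Suppose $M\subseteq\Sigma$ is a connected analytic hypersurface of $P$. After shrinking $M$, there is an $i$ with $T_vM+D_i=D(u)$ for all $v\in M$. By Lemma 3, $P$ is the product of the flats $u_{i'}+D_{i'}$, and the projection of $M$ that forgets the $i$th factor is a submersion. Since $f_i$ is analytic and independent of that factor, $f_i(M)$ spans $D_i$.

Consequently, if two of the functionals $\ell,\ell'$ differ on $D_i$, then $(\ell-\ell')(f_i(v))$ is not identically zero on $M$. Shrink $M$ again so that none of these finitely many functions vanishes anywhere on it. For $v\in M$, the line $v+tf_i(v)$ lies in $\Sigma$, so
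$$\sum_\ell c_\ell\,e^{\ell(v)}e^{t\,\ell(f_i(v))}=0\quad\text{for all }t.$$
Group the terms according to the restriction of $\ell$ to $D_i$. Different groups have different exponents in $t$, so the sum of $c_\ell e^{\ell(v)}$ over each group is zero. It follows that $q$ vanishes on $v+D_i$. Thus $q$ vanishes on $M+D_i$, which has interior in $P$, a contradiction. ∎

### 3.2 Orbits are dense in their flats

**Theorem 1.** *In any finite game, let $u\in U$, and let $P=P(u)$ be the smallest invariant flat containing $u$.*

(a) *The orbit of $u$ is $\{v:P(v)=P\}$. It is open and dense in $P$, and its intersection with any convex open subset of $U$ is connected.*

(b) *The flow $\phi^t$ preserves Lebesgue measure on $P$.*

(c) *Admissible Hedge steps preserve the orbit of $u$.*

*Proof.* (a) The set $\Sigma$ is defined by the vanishing of minors that are polynomials in $X$, and finitely many suffice by Hilbert's basis theorem. It is therefore a closed analytic subset of $P$, and so a locally finite union of analytic submanifolds (Bierstone and Milman, 1988, Section 2). By Lemma 4 these have codimension at least two. Removing $\Sigma$ from a connected open subset of $P$ thus leaves a dense connected set, since an arc can be perturbed to miss all of them. By Proposition 1(b), $P\setminus\Sigma$ lies in one orbit. By Lemma 2, that orbit misses $\Sigma$.

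(b) The differential $df_i(v)$ maps into $U_i$ and annihilates $U_i$, so its square is zero. For $v\in P$ it preserves $D(u)$, and its trace on $D(u)$ is therefore zero. Hence $\sum_if_i$ is divergence-free on $P$.

(c) An admissible step is a bijection of $U$ that maps every invariant flat onto itself. So a point and its image lie in the same invariant flats, and (a) applies. ∎

## 4 Neutrally stable states

Orbits allow backward motion, whereas paths do not. Recurrence closes this gap.

### 4.1 Some lemmas

The next lemma localizes the argument of Lobry (1974) and Bonnard (1981). Theorem 1 supplies the invariant volume it needs on *every* orbit, including those of lower dimension.

**Lemma 5.** *Let $N$ be an open subset of an orbit with $\phi^t(N)\subseteq N$ for $t\ge0$. Let $A\subseteq N$ be bounded in $U$ and closed in $N$. Suppose $A$ contains the endpoint of every path in $N$ that starts in $A$. Then $A$ is a union of connected components of $N$.*

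*Proof.* Let $P$ be the flat of the orbit, which we may assume has positive dimension. The set $A$ is forward invariant under $\phi^t$ and has finite measure in $P$. By Theorem 1(b) and Poincaré's recurrence theorem, almost every $v'\in A$ is recurrent: $\phi^{t_m}v'\to v'$ for some $t_m\to\infty$.

Let $v\in A$ and $t>0$, with $\phi^{-t}v\in N$. By Proposition 1(c), $A$ contains open subsets of $P$ arbitrarily near $v$, and hence recurrent points $v'$ arbitrarily near $v$. For those near enough,
$$\phi^{-t}v'=\lim_m\phi^{t_m-t}v'$$
lies in $N$, and so in $A$. Letting $v'\to v$ gives $\phi^{-t}v\in A$.

Now take $r=(1,\dots,1)\pm(\epsilon/3)e_i$. By the product formula for flows,
$$\big(\phi^{-t/m}\circ\phi_r^{t/m}\big)^m(v)\longrightarrow v\pm(\epsilon t/3)f_i(v).$$
For small $t$, all the trajectories involved stay in a closed ball around $v$ contained in $N$. So the limit belongs to $A$. Since $A$ is closed in $N$, it contains every trajectory of $\pm f_i$ in $N$ that starts in $A$. Proposition 1(b) completes the proof. ∎

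For $X\in B(h)$, let $R(X,h)$ be the closure in $B(h)$ of the set of endpoints of paths that start at $X$ and lie in $B(h)$. It contains $X$. By continuous dependence on initial conditions, it also contains the endpoint of every path in $B(h)$ that starts in $R(X,h)$.

**Lemma 6.** *Suppose $\Gamma\ge0$ on $B(h)$, and let $X\in B(h)$. Then $H$ attains its minimum over $R=R(X,h)$ at a fixed point.*

*Proof.* The sets $R\cap\{H\le c\}$ with $c<h$ are compact, so the minimum $\mu$ is attained. Choose a minimizer $Z$ whose support is minimal under inclusion. Let $\mathbb Y$ be the face of $\mathbb X$ that has $Z$ in its relative interior. It contains $X^*$ because $H(Z)<\infty$.

The relative boundary of $\mathbb Y$ contains no minimizer. By compactness, there is $c\in(\mu,h)$ such that $R\cap\mathbb Y\cap\{H\le c\}$ misses this boundary. That set is therefore bounded in the logarithmic coordinates of $\mathbb Y$.

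Let $\mathcal O$ and $P$ be the orbit and flat of $Z$ in the game restricted to $\mathbb Y$. By (3), the set $N=\mathcal O\cap B(c)$ is forward invariant under $\phi^t$. Lemma 5, applied to $A=R\cap N$, shows that $R$ contains a neighborhood of $Z$ in $P$. So $Z$ is a local minimizer of $H$ on $P$. By strict convexity it is the unique global minimizer on $P$. For $t\ge0$ we have $\phi^tZ\in P$ and $H(\phi^tZ)\le H(Z)$. Hence $\phi^tZ=Z$. ∎

### 4.2 Neutral stability implies asymptotic stability

**Theorem 2.** *Let $X^*$ be a neutrally stable state of a finite game, and consider either (1) or (2). There is an admissible rule under which $X^*$ is asymptotically stable if and only if $X^*$ is an isolated fixed point.*

*Moreover, suppose $h\in(0,\infty]$ is such that $\Gamma\ge0$ on $B(h)$ and $B(h)$ contains no other fixed point. Then the rule can be chosen so that $X^*$ attracts all of $B(h)$.*

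*Proof.* Other fixed points remain fixed under every rule, so isolation is necessary. If $X^*$ is isolated, then every sufficiently small $h$ satisfies the hypotheses of the second statement. Fix any $h$ that satisfies them.

Choose a strictly decreasing sequence $(h_q)_{q\in\mathbb Z}$ that tends to $0$ as $q\to\infty$ and to $h$ as $q\to-\infty$. Each $X\in B(h)$ other than $X^*$ lies in exactly one shell $B(h_q)\setminus B(h_{q+1})$. By Lemma 6, $R(X,h_q)$ contains a fixed point, which must be $X^*$. By Lemma 1, some plan leads from $X$ into $B(h_{q+1})$ with all iterates in $B(h_q)$. Choose a shortest such plan, and let $\alpha(X)$ be its first entry. Define $\alpha$ to be any admissible vector at the remaining states.

The successor of $X$ lies either in $B(h_{q+1})$, or in the same shell as $X$ with a strictly shorter shortest plan. Hence every $B(h_q)$ is forward invariant, which gives stability. Also, every trajectory leaves each shell inward after finitely many steps, which gives convergence. ∎

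Since $B(\infty)$ contains all interior states, the case $h=\infty$ gives global asymptotic stability from the interior.

### 4.3 Discussion of the hypotheses

The step sizes cannot in general be exactly equal. If Hedge uses a common step size $a$, Jensen's inequality gives
$$H(T(X))-H(X)=\sum_i\omega_i\Big(\ln\sum_jX_i^je^{aF_i^j(X)}-a\,X_i^*\cdot F_i(X)\Big)\ge-a\,\Gamma(X).$$
So $H$ never decreases when $\Gamma\equiv0$, as Bailey and Piliouras (2018) observed for zero-sum games.

Sections 3 and 4 use only that $F_i$ is polynomial and independent of $X_i$. The second property cannot be dropped: the same inequality rules out stabilizing single-population rock-paper-scissors under Hedge.

## 5 Harmonic games and zero-sum polymatrix games

### 5.1 Harmonic games

Suppose a neutrally stable state $X^*$ is interior. The function $\Gamma$ is affine in each $X_i$ separately, so its average over a product of small balls centered at $X^*$ is $\Gamma(X^*)=0$. Being nonnegative there, it vanishes there, and hence everywhere. The games with $\Gamma\equiv0$ for some interior $X^*$ and some masses are the *harmonic games*, in the weighted sense of Legacci et al. (2024). The unweighted notion is due to Candogan et al. (2011).

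**Theorem 3.** *Consider Hedge in a finite game with an interior neutrally stable state $X^*$.*

(a) *For interior states $X$ and $Y$, some plan leads from $X$ exactly to $Y$ if and only if $P(X)=P(Y)$.*

(b) *There is an admissible rule under which the trajectory of every interior state $X$ converges to a Nash equilibrium, namely the minimizer of $H$ on $P(X)$.*

*Proof.* Let $\mathcal O$ and $P$ be the orbit and flat of $X$. If $P$ is a point, then $X$ is an interior fixed point and both claims are immediate. Assume $k=\dim P>0$.

For $H(X)<h<\infty$, the set $B(h)$ is bounded, convex and open in $U$. So $N=\mathcal O\cap B(h)$ is connected by Theorem 1(a), and it is invariant under $\phi^t$ by (3). Lemma 5, applied to $R(X,h)\cap N$, gives
$$\mathcal O\cap B(h)\subseteq R(X,h).\tag{5}$$

(a) Necessity follows from Theorem 1. For sufficiency, let $Y\in\mathcal O$. Apply Proposition 1(c) on $\mathcal O$ to the fields $-V_r$. It gives $r^1,\dots,r^k\in\Lambda$ such that
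$$\Phi(s)=\phi_{r^k}^{-s_k}\circ\dots\circ\phi_{r^1}^{-s_1}(Y)$$
is a local diffeomorphism into $\mathcal O$ near some positive $s^\circ$. Define $\Phi_m$ by replacing each $\phi_r^{-s}$ with $(T_{sr/m})^{-m}$. Since $T_{\tau r}^{-1}(u)=u-\tau\sum_ir_if_i(u)+O(\tau^2)$, the continuous maps $\Phi_m$ converge to $\Phi$ uniformly near $s^\circ$. They take values in $P$.

Thus, for large $m$, the map $\Phi_m\circ\Phi^{-1}$ is uniformly close to the identity on a small closed ball of $P$ around $\Phi(s^\circ)$. By Brouwer's theorem, its image contains the concentric ball of half the radius. From every point of this smaller ball, a plan leads exactly to $Y$. By (5) with $h$ large and Lemma 1, a plan leads from $X$ into that ball, since Hedge preserves $P$.

(b) Let $Z$ be the unique minimizer of $H$ on $P$. The flow $\phi^t$ preserves $P$ and $H$, so it fixes $Z$. An interior fixed point is a Nash equilibrium.

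By density, $\mathcal O$ meets $B(c)$ for every $c>H(Z)$. By (5) and Lemma 1, each point of $\mathcal O\cap B(h)$ therefore has a plan that stays in $B(h)$ and ends in $B(c)$. Carry out the construction in the proof of Theorem 2 on $\mathcal O$, with levels decreasing from $\infty$ to $H(Z)$. Along each resulting trajectory $H\to H(Z)$, so the trajectory converges to $Z$. Hedge preserves orbits, so the rules on different orbits combine into one rule. ∎

### 5.2 Zero-sum polymatrix games

A game is *zero-sum polymatrix* if $F_i(X)=\sum_{i'\ne i}C_{ii'}X_{i'}$ and $\sum_i\omega_iX_i\cdot F_i(X)\equiv0$. Its equilibria may form a continuum on the boundary. We must also make sure that the fixed point given by Lemma 6 is an equilibrium. As in Mertikopoulos et al. (2018), we use an equilibrium of maximal support.

Here $\Gamma_Y(X)$ is affine in $X$, affine in $Y$, and zero when $X=Y$. Evaluating at a midpoint gives $\Gamma_Y(X)=-\Gamma_X(Y)$. Consequently, $Y$ is a Nash equilibrium if and only if $\Gamma_Y\ge0$ on $\mathbb X$.

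Tucker (1956) shows that every real skew-symmetric matrix $K$ admits a probability vector $\nu$ with $K\nu\ge0$ and $\nu+K\nu>0$ componentwise. Apply this to $K_{s's}=\Gamma_s(s')$, indexed by pure states, and let $X^*=\sum_s\nu_s\,s$. Then $\Gamma_{X^*}\ge0$, with strict inequality at every pure state that uses a strategy outside the support of $X^*$.

Let $\eta(X)$ be the total probability that $X$ puts on strategies outside that support. Let $E$ be the set of states $Y$ that have the same support as $X^*$ and satisfy $\Gamma_Y\ge c\,\eta$ for some $c>0$. Inequalities between affine functions can be checked at pure states, so $X^*\in E$. All members of $E$ are Nash equilibria.

**Lemma 7.** *Let $Y\in E$, let $X$ be interior with $H_Y(X)<h$, and let $\delta>0$. There are $Y'\in E$ and a plan from $X$ that keeps $H_Y<h$ and ends with $H_{Y'}<\delta$.*

*Proof.* Apply Lemma 6 with $Y$ in place of $X^*$. It gives a fixed point $Z$ minimizing $H_Y$ on $R$, with value $\mu$. The support of $Z$ contains that of $Y$. Since $Z$ is fixed, $\Gamma_Y(Z)=0$. Hence $\eta(Z)=0$, and the two supports are equal.

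For the same reason, $\Gamma_Z(W)=-\Gamma_W(Z)=0$ whenever $\eta(W)=0$. Checking pure states, we find $\kappa>0$ with $|\Gamma_Z|\le\kappa\,\Gamma_Y$ on $\mathbb X$. By (3), $H_Z+\kappa H_Y$ does not increase along $\phi^t$.

Let $W$ be the endpoint of a path from $X$ within $\{H_Y<h\}$. It is interior, and its forward trajectory stays in $R$, where $H_Y\ge\mu$. Therefore
$$H_Z(\phi^tW)\le H_Z(W)+\kappa\,\big(H_Y(W)-\mu\big)\quad\text{for all }t\ge0.$$
We can take $W$ arbitrarily near $Z$, which makes the right side arbitrarily small. So every neighborhood of $Z$ contains an entire interior forward trajectory. If $F_i^j(Z)>Z_i\cdot F_i(Z)$ for some $i,j$, the probability of $j$ would grow exponentially forever along such a trajectory. This is impossible, so $Z$ is a Nash equilibrium.

For $\theta\in(0,1)$, the state $Y'=(1-\theta)Z+\theta Y$ satisfies $\Gamma_{Y'}\ge\theta\,\Gamma_Y$ and so belongs to $E$. For small $\theta$ we have $H_{Y'}(Z)<\delta$. Since $Z\in R$, Lemma 1 gives the plan. ∎

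**Theorem 4.** *In every zero-sum polymatrix game, under either (1) or (2), every interior initial state has an infinite sequence of admissible step sizes along which the iterates converge to a Nash equilibrium.*

*Proof.* Start with $Y_0=X^*$ and any $h$ larger than the initial relative entropy. Apply Lemma 7 repeatedly, with $\delta=4^{-1},4^{-2},\dots$, and concatenate the plans. For $q\ge1$, the iterates of phase $q$ satisfy $H_{Y_q}<4^{-q}$ for some $Y_q\in E$. By Pinsker's inequality they lie within $O(2^{-q})$ of $Y_q$. Consecutive phases share a state, so the iterates form a Cauchy sequence. Its limit lies in the closure of $E$ and is a Nash equilibrium. ∎

## 6 Zero-sum bimatrix games

In this section $F_1(X)=CX_2$, $F_2(X)=-C^TX_1$ and $\omega=(1,1)$. We assume that the game has a unique equilibrium $X^*$, which is interior, and we move the origin of $U$ to $X^*$. The affine maps $X_2\mapsto f_1$ and $X_1\mapsto f_2$ are injective, since otherwise a segment of equilibria would pass through $X^*$.

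### 6.1 Reachable states and a geometric rate

For partitions $\pi=(\pi_1,\pi_2)$ of $S_1$ and $S_2$, let $P_\pi$ be the set of interior states for which $X_i^j/X_i^{*j}$ is constant on each block of $\pi_i$. This is a linear subspace of $U$. Call $\pi$ *equitable* if, at every $X\in P_\pi$, the payoff $F_i^j(X)$ is also constant on each block of $\pi_i$. Equivalently, $P_\pi$ is an invariant flat.

**Theorem 5.** *Consider Hedge in such a game, and let $X$ and $Y$ be interior.*

(a) *Some plan leads from $X$ exactly to $Y$ if and only if, for every equitable $\pi$, the set $P_\pi$ contains both states or neither.*

(b) *There is an eventually periodic sequence of admissible step sizes under which the iterates from $X$ converge geometrically to $X^*$.*

*Proof.* (a) By Theorem 3(b), the flat $P=P(X)$ contains $X^*$. By Lemma 3, $P=D_1\oplus D_2$. Put two strategies in the same block of $\pi_i$ if their coordinates agree on all of $D_i$. Then $\dim D_i\le|\pi_i|-1$.

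Let $u_i$ range over the vectors of $\mathbb R^{S_i}$ whose class lies in $D_i$. Exponentials of distinct linear functionals are linearly independent, so the vectors $(X_i^{*j}e^{u_i^j})_j$ span a space of dimension $|\pi_i|$. The strategies $X_i$ that occur in $P$ thus have an affine hull of dimension $|\pi_i|-1$. By injectivity,
$$\dim D_2\ge|\pi_1|-1\ge\dim D_1\ge|\pi_2|-1\ge\dim D_2.$$
Equality holds throughout. Hence $P=P_\pi$ for an equitable $\pi$ with $|\pi_1|=|\pi_2|$. Since $P(X)$ is the smallest invariant flat containing $X$, the claim follows from Theorem 3(a).

(b) Assume $X\ne X^*$. Let $G_i=\operatorname{diag}(X_i^*)-X_i^*X_i^{*T}$, and give $P$ the inner product $\langle u,v\rangle=\sum_iu_i\cdot G_iv_i$. The differentials of $f_1$ and $f_2$ at the origin, restricted to $P$, are
$$J_1u=(CG_2u_2,\,0),\qquad J_2u=(0,\,-C^TG_1u_1).$$
Thus $J_2=-J_1^*$. So $J=J_1+J_2$ is skew-adjoint and $L=J_1-J_2$ is self-adjoint. By injectivity, $L$ is invertible. The form $\langle u,Lu\rangle$ vanishes on $D_2$, so the positive and negative spectral subspaces of $L$ both meet $D_2$ trivially. As $\dim P=2\dim D_2$, both are complements of $D_2$.

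Let $\mathcal S$ be the closure of the set of differentials at the origin of the maps $P\to P$ defined by plans. It is closed under products, and it contains $e^{t(r_1J_1+r_2J_2)}$ for $t>0$ and $r\in\Lambda$. The map $e^{tJ}$ is orthogonal, so its inverse is a limit of its positive powers and belongs to $\mathcal S$. The product formula with $r=(1+\epsilon/3,1-\epsilon/3)$ now gives $e^L\in\mathcal S$.

Hence some plan $\Pi$ has a hyperbolic differential whose stable subspace is a complement of $D_2$. By the stable manifold theorem, there is a graph over a neighborhood of $0$ in $D_1$ whose points converge geometrically to the origin when $\Pi$ is repeated.

By the proof of (a), $P\setminus\mathcal O(X)$ is a finite union of smaller flats $P_{\pi'}$ with $|\pi_1'|=|\pi_2'|$. Each projects onto a proper subspace of $D_1$. So the graph contains a point of $\mathcal O(X)$. Lead $X$ exactly to that point using Theorem 3(a), and then repeat $\Pi$ forever. ∎

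### 6.2 Rock-paper-scissors

Let
$$C=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.$$
The vector $C(1,1,-2)^T=(-3,3,0)^T$ has three distinct entries. By cyclic symmetry, no pair of two-block partitions is equitable. So the flat of every interior state other than $X^*$ is all of $U$, and any such state can be led exactly to any other.

This example also shows that Theorem 2 depends on the multiplicative form of the update, and that it cannot be proved by linearization.

**Proposition 2.** *In two-population rock-paper-scissors:*

(a) *No rule with positive step sizes, of any magnitudes and ratios, makes $X^*$ asymptotically stable under projected gradient ascent, $X_i\mapsto\operatorname{proj}(X_i+\alpha_iF_i(X))$.*

(b) *No admissible rule for Hedge satisfies $\|u(t)\|\le\kappa\rho^t\|u(0)\|$, with constants $\kappa$ and $\rho<1$, for all $t$ and all small $u(0)$.*

*Proof.* (a) Put $\xi_i=X_i-X_i^*$. While the iterates are interior, the update is
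$$\xi_1'=\xi_1+\alpha_1C\xi_2,\qquad \xi_2'=\xi_2+\alpha_2C\xi_1.$$
The matrix $C$ is skew-symmetric, and $C^TC=3I$ on vectors whose entries sum to zero. Hence
$$\xi_1'\cdot\xi_2'=(1+3\alpha_1\alpha_2)\,\xi_1\cdot\xi_2.$$
A trajectory that starts with $\xi_1=\xi_2\ne0$ and stays interior therefore cannot converge to $X^*$.

(b) Represent each $u_i$ by the vector whose entries sum to zero. Then $\xi_i=u_i/3+O(\|u\|^2)$. For $Q=u_1\cdot u_2$, the same calculation gives
$$Q'=(1+\alpha_1\alpha_2/3)\,Q+O(\|u\|^3).$$
Start with $u_1=u_2\ne0$ small, so that $Q=\|u(0)\|^2/2$. Under the proposed bound, the errors sum to $O(\|u(0)\|^3)$. Then $Q$ stays above $\|u(0)\|^2/4$ forever, contradicting $u(t)\to0$. ∎

## 7 Concluding remarks

In a finite game, an arbitrarily small freedom in the relative step sizes makes every isolated neutrally stable state asymptotically stable. The linearized dynamics can be confined to curved invariant sets, but under multiplicative weights every orbit is flat, and relative entropy is strictly convex on a flat.

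Three questions remain open. The first is how long the plans in Theorem 2 must be, and Proposition 2 shows that degenerate games have a real cost. The second is whether the rule can be continuous away from $X^*$. The third is whether Theorems 3 and 4 have a common generalization: can every interior state be made to converge to a Nash equilibrium in every finite game that has a Minty solution?
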